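# Limits of Model Selection for Multi-class SVMs on Gaussian Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear multi-class SVM (M-SVM) can be assessed on isotropic Gaussian categories by comparing it with the optimal linear classifier. We ask whether it must come close to that classifier when the sample is infinite and the soft margin parameter $C$ is tuned perfectly. It does with two categories, and with equal variances. However, for every $Q\ge3$, there are $Q$ equiprobable Gaussian categories for which the optimal linear risk $R_{\rm lin}$ is arbitrarily small, while the machine of Weston and Watkins has risk at least $1-2/Q-o(1)$ for all values of $C$. Up to logarithmic factors, this collapse becomes possible exactly when the ratio $\rho$ of the extreme standard deviations reaches $1/R_{\rm lin}$. Below that threshold, the worst risk at fixed $C$ is $\rho R_{\rm lin}^{1+o(1)}$. Scaling the margins by the variances removes the dependence on $\rho$.

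**Keywords:** Multi-class SVMs, soft margin parameter, Gaussian categories, power diagrams.

## 1 Introduction

The statistical theory of M-SVMs has mostly dealt with the deviation between empirical and expected risks [Lei *et al.*, 2019]. In [Guermeur *et al.*, 2005], a bound on this deviation is used to select $C$ for the machine of [Weston and Watkins, 1998]. The method is tested on three equiprobable isotropic Gaussian categories with different variances. The selected machine has a risk of 6.30%, against 5.85% for the optimal linear classifier, and the difference is called an estimation error. This suggests a question: on problems of this kind, would unlimited data and a perfect choice of $C$ always bring the machine close to the optimal linear classifier?

To our knowledge, existing results do not decide it. The machine is not Fisher consistent [Tewari and Bartlett, 2007; Liu, 2007]. That defect, however, is confined to points where no category has a majority, whose probability is at most twice the Bayes risk. Linear classifiers trained with a convex loss can be very poor [Long and Servedio, 2010; Ben-David *et al.*, 2012], but the counterexamples are specially designed discrete distributions. For two equiprobable Gaussian categories with a common covariance, the SVM recovers Bayes' rule [Koo *et al.*, 2008]. For more categories, high-dimensional asymptotics are available [Loureiro *et al.*, 2021], without a worst-case comparison with the optimal linear classifier.

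We show that the answer is negative as soon as $Q\ge3$, and we locate the threshold. A single wide category, almost perfectly separable from the others, can make the machine lose all but one of the remaining categories, whatever $C$ is.

Section 2 evaluates the optimal linear risk. Section 3 bounds the risk of the M-SVM in terms of it. Section 4 contains the main result, on the tuning of $C$. Section 5 shows that the bounds cannot be substantially improved at fixed $C$.

## 2 Risk of the optimal linear classifier

**Definition 1 (Gaussian problem).** A *Gaussian problem* consists of $Q$ equiprobable categories with distributions $N(\mu_k,\sigma_k^2I)$ on $\mathbb R^d$ and distinct means. With $D_{kl}=\|\mu_k-\mu_l\|$, its *separation* and *ratio* are
$$z=\min_{k\ne l}\frac{D_{kl}}{\sigma_k+\sigma_l},\qquad \rho=\frac{\max_k\sigma_k}{\min_k\sigma_k}.$$

A linear classifier $h$ has scores $h_k(x)=\langle w_k,x\rangle+b_k$ and predicts the category with the highest score. Ties count as errors. Its risk is $R(h)$, and $R_{\rm lin}=\inf_hR(h)$. Expectation under category $k$ is written $\mathbb E_k$.

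Let $\varphi$ and $\bar\Phi$ be the density and the upper tail of a standard normal variable $Z$, and let
$$G(t)=\mathbb E(Z-t)_+=\varphi(t)-t\bar\Phi(t).$$
The function $G$ is convex, with $G'=-\bar\Phi$. As $t\to\infty$, we have $\bar\Phi(t)\sim\varphi(t)/t$ and $G(t)\sim\varphi(t)/t^2$. For $t\ge0$, the classical inequality $\bar\Phi(t)\ge t\varphi(t)/(1+t^2)$ gives $G(t)\le\varphi(t)/(1+t^2)$ and $tG(t)\le\bar\Phi(t)$. Hence, for $y\ge2$,
$$y\,G(y-2/y)\le 2e^2\varphi(y)/y\le19\,\bar\Phi(y).\tag{1}$$

Our basic tool is the power diagram [Aurenhammer, 1987], whose connection with M-SVMs is developed in [Borgwardt, 2015].

**Definition 2 (Power scores).** The *power scores* of balls $B_k$ with centers $\mu_k$ and radii $r_k$ are
$$g_k(x)=\langle\mu_k,x\rangle-\tfrac12(\|\mu_k\|^2-r_k^2).$$

They satisfy $2(g_k-g_l)(x)=(\|x-\mu_l\|^2-r_l^2)-(\|x-\mu_k\|^2-r_k^2)$. Therefore, if $r_k+r_l\le D_{kl}$,
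$$g_k-g_l\ge\tfrac12(D_{kl}-r_k-r_l)^2\quad\text{on }B_k.\tag{2}$$

**Proposition 1.** *For every Gaussian problem, $\bar\Phi(z)/Q\le R_{\rm lin}\le(Q-1)\bar\Phi(z)$.*

*Proof.* Let $k,l$ attain the separation. If $h_k-h_l$ is constant, one of these categories is always misclassified. Otherwise, the signed distances of $\mu_k$ and $\mu_l$ to the hyperplane $h_k=h_l$ add up to at most $z(\sigma_k+\sigma_l)$. One of the two categories then has error at least $\bar\Phi(z)$.

For the upper bound, use the power scores with $r_k=z\sigma_k$. By (2), category $k$ loses to any given competitor with probability at most $\bar\Phi(z)$. ∎

## 3 Bounds on the risk of linear M-SVMs

On a sample of size $m$, the machine of Weston and Watkins minimizes
$$\frac12\sum_k\|w_k\|^2+C\sum_{i=1}^m\sum_{l\ne y_i}\bigl(1-h_{y_i}(x_i)+h_l(x_i)\bigr)_+ .$$
To remove estimation error, we study its population version, for $\lambda\ge0$.

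**Problem 1 (Population primal).** Subject to $\sum_kh_k=0$, minimize
$$J_\lambda(h)=\frac\lambda2\sum_k\|w_k\|^2+\sum_{k\ne l}\mathbb E_k(1-h_k+h_l)_+ .$$

The constraint is only a normalization: subtracting the average score changes no difference of scores and does not increase the penalty.

**Proposition 2.** *Problem 1 has a unique solution $h^\lambda$.*

*Proof.* Let $p_k$ be the density of category $k$. For $f=h_k-h_l$, the two terms of the pair add up to at least $\int|f|\min(p_k,p_l)$, which is a norm on affine functions. Hence a solution $h$ exists.

If all the $w_k$ were equal, we would have $J_\lambda(h)\ge Q(Q-1)=J_\lambda(0)$. But $J_\lambda$ decreases from $0$ in the direction $w_k=\mu_k$. The pairs with $w_k\ne w_l$ thus form a connected graph.

Let $h'$ be another solution and $f'=h'_k-h'_l$. Every term of $J_\lambda$ is affine on the segment $[h,h']$. This forces $(1-f)(1-f')\ge0$ and $(1+f)(1+f')\ge0$ everywhere. If $f$ is not constant, $f'$ therefore agrees with $f$ on both hyperplanes $f=\pm1$, so $f'=f$. By connectedness, $h'=h$. ∎

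If $m\to\infty$ and $Q/(Cm)\to\lambda$, the trained machine converges almost surely to $h^\lambda$. This follows from the law of large numbers, since pointwise convergence of finite convex functions is locally uniform. In particular, a search over any fixed finite grid of values of $C$ converges to $h^0$. Perfect tuning corresponds to $\inf_{\lambda\ge0}R(h^\lambda)$.

We always have $R(h)\le J_0(h)/Q$. Let $P_{kl}$ be the probability, under category $k$, that $h_k-h_l<1$. When $w_k\ne w_l$, put
$$s_{kl}=\sigma_k\|w_k-w_l\|,\qquad t_{kl}=\frac{h_k(\mu_k)-h_l(\mu_k)-1}{s_{kl}}.$$
Then
$$\mathbb E_k(1-h_k+h_l)_+=s_{kl}\,G(t_{kl}),\qquad P_{kl}=\bar\Phi(t_{kl}),\tag{3}$$
and $P_{kl}$ is the derivative of this term with respect to $b_l-b_k$.

The first bound comes from a machine with one margin per pair of categories. Such margins are standard in structured prediction [Tsochantaridis *et al.*, 2005], and margins adapted to the spread of the categories appear in [Zhu *et al.*, 2026]. Here the power scores dictate the scaling.

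**Theorem 1.** *Let $\gamma_{kl}=(\sigma_k+\sigma_l)^2$. Every linear classifier minimizing*
$$J^\gamma(h)=\sum_{k\ne l}\mathbb E_k\bigl(1-(h_k-h_l)/\gamma_{kl}\bigr)_+$$
*has risk at most $22Q^2R_{\rm lin}$. For the standard machine,*
$$R(h^0)\le22Q^2\,\frac{\max_{k\ne l}\gamma_{kl}}{\min_{k\ne l}\gamma_{kl}}\,R_{\rm lin}\le22Q^2\rho^2R_{\rm lin}.$$

*Proof.* If $z<2$, then $22Q^2R_{\rm lin}\ge1$ by Proposition 1. Assume $z\ge2$ and take the power scores with $r_k^2=(z^2-2)\sigma_k^2$.

Fix $k\ne l$. Put $s=D_{kl}/(\sigma_k+\sigma_l)$, $p=\sigma_k/(\sigma_k+\sigma_l)$ and $y=(s^2+z^2)/(2s)$, so that $z\le y\le s\le2y$. The term $(k,l)$ of $J^\gamma(g)$ equals $ps\,G(t)$, where
$$t=\frac{s^2-z^2}{2ps}+\frac{z^2-2}{s}\ge y-\frac2s\ge y-\frac2y .$$
By (1), the terms $(k,l)$ and $(l,k)$ add up to at most $38\bar\Phi(z)$. Since $R\le J^\gamma/Q$, Proposition 1 gives the first claim. The second follows from $J_0(g/\gamma_{\min})\le(\gamma_{\max}/\gamma_{\min})J^\gamma(g)$. ∎

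For $Q=2$ there is only one margin, so the variances do not affect the factor. For $Q\ge3$, one power of $\rho$ can be saved. The slopes of the power scores grow with the distances between the means, and we replace them by scores with bounded slopes.

**Lemma 1.** *For every $Q$ there is $c_Q$ with the following property. Let $0<\epsilon\le1/2$, and let $B_1,\dots,B_Q$ be balls such that $D_{kl}\ge1$ and $r_k+r_l\le(1-\epsilon)D_{kl}$ for $k\neq l$. Then there are affine scores with $\|w_k\|\le\epsilon^{-c_Q}$ and $h_k-h_l\ge1$ on $B_k$ for all $l\ne k$.*

*Proof.* We use induction on $Q$, the case $Q=1$ being trivial. Let $D=\max D_{kl}$ and place the origin at $\mu_1$. All the balls lie in the ball $\Omega$ of radius $2D$ about the origin.

Define $\tau_0=1$ and $\tau_{j+1}=\epsilon^2\tau_j^2/32$. For some $j<Q^2$, the interval $(\tau_{j+1}D,\tau_jD)$ contains none of the distances $D_{kl}$. The relation $D_{kl}\le\tau_{j+1}D$ is then an equivalence relation, and it splits the indices into at least two groups. Let $\bar k$ be a fixed representative of the group of $k$.

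By (2), $g_k-g_{\bar k}$ vanishes somewhere between $\mu_k$ and $\mu_{\bar k}$. Hence $|g_k-g_{\bar k}|\le4\tau_{j+1}D^2$ on $\Omega$. If $k$ and $l$ belong to different groups, (2) gives, on $B_k$,
$$g_{\bar k}-g_{\bar l}\ge\tfrac12\epsilon^2\tau_j^2D^2-8\tau_{j+1}D^2=\tfrac14\epsilon^2\tau_j^2D^2 .$$

Within each group, the induction hypothesis provides scores $h'_k$ with slopes of norm at most $K$, where $K\ge1$ is a power of $1/\epsilon$ depending only on $Q$. Each $h'_k-h'_{\bar k}$ vanishes somewhere in $\Omega$, so its absolute value is at most $8KD$ there. Set
$$h_k=h'_k-h'_{\bar k}+\frac{68K}{\epsilon^2\tau_j^2D}\,g_{\bar k}.$$
Margins within a group are unchanged. Margins between groups are at least $17KD-16KD\ge1$. The slopes have norm at most $2K+68K/(\epsilon\tau_j)^2$, which is again bounded by a power of $1/\epsilon$ depending only on $Q$. ∎

**Theorem 2.** *For every $Q$ there is $K_Q$ such that every Gaussian problem, in any dimension, satisfies*
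$$R(h^0)\le K_Q\,\rho\,R_{\rm lin}\,\bigl(\ln(Q/R_{\rm lin})\bigr)^{c_Q}.$$

*Proof.* By Proposition 1, we may assume $z\ge2$. Since $J_0$ has no penalty, we may rescale so that $\min_k\sigma_k=1$. Apply Lemma 1 with $\epsilon=2/z^2$ and $r_k=(z-2/z)\sigma_k$. The resulting scores have $t_{kl}\ge z-2/z$ and $s_{kl}\le2\rho(z^2/2)^{c_Q}$. By (1) and (3),
$$R(h^0)\le19\,Q\,\rho\,(z^2/2)^{c_Q}\,\bar\Phi(z).$$
Finally, Proposition 1 gives $\bar\Phi(z)\le QR_{\rm lin}$ and $z^2/2\le\ln(Q/R_{\rm lin})$. ∎

## 4 Limits of tuning the soft margin parameter

The choice of $C$ matters even with infinite data, so a negative result has to cover the whole regularization path. With equal variances, one end of that path is optimal.

**Proposition 3.** *If $\rho=1$, then $R(h^\lambda)$ tends to the Bayes risk as $\lambda\to\infty$.*

*Proof.* Translate so that $\sum_k\mu_k=0$, and let $\epsilon=Q/\lambda$. The identity
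$$(1-y)_+=1-y+(y-1)_+\tag{4}$$
shows that, up to an additive constant,
$$J_\lambda(h)=\frac\lambda2\sum_k\|w_k-\epsilon\mu_k\|^2+\sum_{k\ne l}\mathbb E_k(h_k-h_l-1)_+ .$$
Let $g$ be the power scores with zero radii, which implement Bayes' rule. At $h=\epsilon g$, the last sum is $O(e^{-c/\epsilon^2})$ for some $c>0$. The solution therefore has $w_k=\epsilon\mu_k+o(\epsilon)$.

Put $\beta_k=b_k/\epsilon+\|\mu_k\|^2/2$. By (3), $P_{lk}-P_{kl}$ has the sign of $h_k-h_l$ at $(\mu_k+\mu_l)/2$, that is, of $\beta_k-\beta_l+o(1)$. If the sorted $\beta_k$ had a gap exceeding these $o(1)$ terms, lowering all the biases above the gap would decrease $J_\lambda$. Hence $\beta_k-\beta_l\to0$, and $(h_k-h_l)/\epsilon\to g_k-g_l$. ∎

With unequal variances, the whole path can fail. We index the categories by $0,\dots,Q-1$ and place their means on a coordinate axis, with
$$\mu_0=-z(\rho+1),\quad\sigma_0=\rho,\qquad\mu_k=2z(k-1),\quad\sigma_k=1\quad(k\ge1).\tag{5}$$
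This problem has separation $z$, so $R_{\rm lin}\le Q\bar\Phi(z)$.

**Theorem 3.** *Let $Q\ge3$. Suppose that $z$ is large enough in terms of $Q$ and that $\rho\ge z^5/\varphi(z)$. Then, for problem (5) and every $\lambda\ge0$,*
$$R(h^\lambda)\ge\Bigl(1-\frac2Q\Bigr)\bigl(1-2\bar\Phi(z)\bigr).$$

The idea is that the wide category forces all slopes to be small and nearly equal. The hinge terms between narrow categories then become almost linear, and no longer influence the biases. Each bias is set by the wide category alone, which favors its nearest neighbor.

*Proof.* By uniqueness and symmetry, the $w_k$ are parallel to the axis, so we work on the line. All asymptotic notation refers to $z\to\infty$. It is uniform in $\rho$ and $\lambda$, with constants depending only on $Q$.

Write $f_k=h_k-h_0=a_kx+\beta_k$, with $a_0=0$, and put
$$\bar a=\frac1Q\sum_ka_k,\qquad S=\rho+1,\qquad z_k=z+\frac{\mu_k}S\quad(k\ge1).$$

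*Step 1: a reduced problem.* Apply (4) to the pairs of narrow categories. Up to an additive constant, $J_\lambda=\tilde J+N$, where
$$\tilde J=\frac\lambda2\sum_{k\ge0}(a_k-\bar a)^2+\sum_{k\ge1}\bigl(L_k(f_k)-\nu_ka_k\bigr),\qquad N=\sum_{k,l\ge1,\ k\ne l}\mathbb E_k(f_k-f_l-1)_+ .$$
Here $L_k(f)=\mathbb E_0(1+f)_++\mathbb E_k(1-f)_+$ and $\nu_k=\sum_{l\ge1}(\mu_k-\mu_l)=O(z)$. We first minimize $\tilde J$.

For $a_k>0$, put $\xi_k=2/(Sa_k)$. The definitions give
$$\rho\,t_{0k}+t_{k0}=S(z_k-\xi_k).\tag{6}$$
The best $\beta_k$ makes $P_{0k}=P_{k0}$, so that $t_{0k}=t_{k0}=z_k-\xi_k$. Consequently,
$$f_k(x)=1-\frac2S+a_k(x-\mu_k+z_k).\tag{7}$$

Let $\psi_k(a_k)=\min_{\beta_k}L_k(f_k)$, a convex function on $\mathbb R$. For $a_k>0$, it equals $Sa_kG(z_k-\xi_k)$. Its derivative there is $S\Psi(z_k,\xi_k)$, where
$$\Psi(y,\xi)=\varphi(y-\xi)-y\bar\Phi(y-\xi)=G(y)-\int_0^\xi s\,\varphi(y-s)\,ds.\tag{8}$$
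This derivative tends to $-Sz_k$ as $a_k\downarrow0$, and to $SG(z_k)\ge z^3/2$ as $a_k\to\infty$. Both limits exceed $|\nu_k|$ in absolute value, so $\tilde J$ has a minimizer $\tilde f$.

All its slopes $a_k$, $k\ge1$, are positive. Indeed, if the smallest were nonpositive, it would be at most $\bar a$, and increasing it would decrease $\tilde J$.

For $y,\xi\ge0$ we have $|\partial_y\Psi|=|\xi\varphi(y-\xi)-\bar\Phi(y-\xi)|\le y+1$. The optimality conditions can therefore be written
$$\lambda(a_k-\bar a)+S\,\Psi(z,\xi_k)=O(z^2)\qquad(k\ge1).\tag{9}$$

*Step 2: the slopes are small and nearly equal.* Let $a=\max_ka_k$ and $\xi=2/(Sa)$. Since $a\ge\bar a$, (9) shows that $S\Psi(z,\xi)$ is at most $O(z^2)$. If $\xi\le1/(2z)$, then (8) would give
$$S\Psi(z,\xi)\ge S\Bigl(G(z)-\frac{\sqrt e\,\varphi(z)}{8z^2}\Bigr)\ge\frac{S\varphi(z)}{2z^2}\ge\frac{z^3}2,$$
a contradiction. Hence
$$\xi>\frac1{2z},\qquad a<\frac{4z}S,\qquad z+\xi\le3z^2\xi=o(1/a).\tag{10}$$

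Subtracting two of the equations (9) gives
$$\lambda(a-a_k)+S\int_\xi^{\xi_k}s\,\varphi(z-s)\,ds=O(z^2),$$
and both terms on the left are nonnegative. There are two cases.

- If $\xi\le z$, the integrand is at least $\xi\varphi(z)$ on $[\xi,2\xi]$. Thus $z^5\xi^2\min(\xi_k/\xi-1,1)=O(z^2)$, and (10) yields $\xi_k/\xi=1+O(1/z)$.
- If $\xi>z$, then $\Psi(z,\xi)\le\varphi(0)-z/2$. By (9), $\lambda a\ge Sz/3$, and so $1-a_k/a=O(z/S)$.

In both cases $a_k=a(1+O(1/z))$. Substituting in (7), we obtain, for $k\ge1$ and $|x|\le2Qz$,
$$\tilde f_k(x)=1-\frac2S+a\bigl(x-\mu_k+z+O(1)\bigr).\tag{11}$$

*Step 3: return to Problem 1.* Each difference $\tilde f_k-\tilde f_l$, with $k,l\ge1$, has slope at most $a$ in absolute value. Its value at $\mu_k$ is $O(az)=o(1)$. Therefore
$$N(\tilde f)\le Q^2a\,G\bigl(1/(2a)\bigr)\le Q^2e^{-1/(8a^2)}.\tag{12}$$

Let $U$ be the box in which every slope and every intercept is within $a/z$ of its value at $\tilde f$. Formula (11) holds throughout $U$. Since $2/S=a\xi$, it gives $t_{k0}=O(z+\xi)$ on $U$, and (6) then gives $t_{0k}=O(z+\xi)$.

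Take a point of $U$. Let $a'$ be the slope of $f_k$, and let $x_\pm$ be the points where $f_k=\pm1$. The second derivative of $L_k$ in the direction of an affine function $v$ is
$$\frac{\varphi(t_{0k})}{\rho a'}\,v(x_-)^2+\frac{\varphi(t_{k0})}{a'}\,v(x_+)^2 .$$
By (10), both coefficients are at least $e^{-o(1/a^2)}$. Moreover, $x_+-x_-=2/a'$ and $x_+=\mu_k-t_{k0}=o(1/a)$. The slope and the intercept of $v$ are thus $O(|v(x_-)|+|v(x_+)|)$.

It follows that $\tilde J$ is strongly convex on $U$, with modulus at least $e^{-o(1/a^2)}$. On the boundary of $U$, (12) then gives
$$\tilde J+N\ \ge\ \tilde J(\tilde f)+\frac{a^2}{2z^2}\,e^{-o(1/a^2)}\ >\ \tilde J(\tilde f)+N(\tilde f).$$
By convexity, the solution of Problem 1 lies in $U$, and so it satisfies (11).

For every $k\ge2$, we conclude that $h_1-h_k\ge a(2z-O(1))>0$ on $[-2Qz,2Qz]$. This interval contains $[\mu_k-z,\mu_k+z]$. Each of these $Q-2$ categories is thus misclassified with probability at least $1-2\bar\Phi(z)$. ∎

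Theorems 2 and 3, together with Proposition 1, locate the threshold.

**Corollary 1.** *Fix $Q\ge3$ and consider Gaussian problems with $R_{\rm lin}\to0$. If $\rho=o\bigl(R_{\rm lin}^{-1}\ln^{-c_Q}(1/R_{\rm lin})\bigr)$, the risk of the perfectly tuned machine tends to $0$. On the other hand, there are problems with $\rho=O\bigl(R_{\rm lin}^{-1}\ln^2(1/R_{\rm lin})\bigr)$ on which this risk is at least $1-2/Q-o(1)$.*

The effect resembles the masking of categories by least squares [Hastie *et al.*, 2009, Section 4.2]. That phenomenon already occurs with equal variances, where Proposition 3 rules it out for the tuned M-SVM.

## 5 Tightness of the bounds at fixed $C$

Below the threshold, Theorem 2 is attained by tilting the row of narrow categories. The wide category then forces the machine to use almost only one of the two coordinates.

**Theorem 4.** *For every $Q\ge3$ and $\theta\in(0,1)$, there are Gaussian problems in the plane with $R_{\rm lin}\to0$, $\rho=R_{\rm lin}^{-\theta+o(1)}$ and $R(h^0)=\rho R_{\rm lin}^{1+o(1)}$.*

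*Proof.* Fix $\sqrt{1-\theta}<\omega'<\omega<1$ and let $\rho=e^{\theta z^2/2}$. Keep the variances of (5), and take
$$\mu_0=\bigl(-z(\rho+1),0\bigr),\qquad\mu_k=2z(k-1)\bigl(\omega,\sqrt{1-\omega^2}\bigr)\quad(k\ge1).$$
The separation is still $z$. Constants may now depend on $Q$, $\theta$, $\omega$ and $\omega'$.

Define scores that depend only on the first coordinate $x_1$ by
$$h_1-h_0=2+\frac{x_1}z,\qquad h_{k+1}-h_k=\frac{x_1-(2k-1)\omega z}{(\omega-\omega')z}\quad(k\ge1).$$
All slope differences are of order $1/z$. For $k\ge1$, we have $t_{kl}\ge\omega'z$ and $t_{0k}=z+O(z/\rho)$. Since $G(\omega'z)=o(\rho G(z))$, comparison with these scores gives
$$J_0(h^0)=O\bigl(\rho\,G(z)/z\bigr)=o(1).\tag{13}$$

Now let $h=h^0$. By Jensen's inequality, $h_k(\mu_k)-h_l(\mu_k)\ge1-o(1)$ for all $k\neq l$. In particular, $\|w_2-w_1\|\ge1/(2z)$.

For $k\ge1$, let $\vartheta$ be the angle between $w_k-w_0$ and the first axis. Since $h_k(\mu_k)\ge h_0(\mu_k)$, we have $t_{0k}\le z\cos\vartheta+O(z/\rho)$. By convexity of $G$,
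$$G(t_{0k})\ge G(z)+\bar\Phi(z)\bigl(z(1-\cos\vartheta)-O(z/\rho)\bigr)\ge\tfrac12G(z)(1+z^2\sin^2\vartheta)\ge z\,G(z)\,|\sin\vartheta| .$$
With (3) and (13), this shows that the second coordinate of $w_k-w_0$ is $O(z^{-2})$.

The unit vector along $w_2-w_1$ therefore has second coordinate $O(1/z)$. The projections of $\mu_1$ and $\mu_2$ on it are at most $2\omega z+O(1)$ apart. Hence $R(h^0)\ge\bar\Phi(\omega z+O(1))/Q$. Letting $\omega$ decrease to $\sqrt{1-\theta}$ slowly enough gives the lower bound, and Theorem 2 gives the upper bound. ∎

The proofs of Theorems 2 and 4 only use that $J_0(h^0)$ is within a constant factor of the minimum of $J_0$. Both theorems thus extend to the machine of [Crammer and Singer, 2001], whose loss is within a factor $Q$ of the present one.

The last result shows that Theorem 1 needs a polynomial dependence on $Q$ for the standard machine, even when the variances are nearly equal.

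**Theorem 5.** *For every $\rho\in(1,2]$ there is $c>0$ with the following property. For all large $Q=4n$, some Gaussian problem of ratio $\rho$ has $R_{\rm lin}\le Q^{-c}$ and $R(h^\lambda)\ge1/4$ for all $\lambda\le\sqrt Q$.*

*Proof.* Choose $\rho<p<p'<(1+\rho)/\sqrt2$ with $p'-p<(\rho-1)/2$. Put $\ell=\sqrt{2\ln n}$, $\alpha=p\ell$ and $\alpha'=p'\ell$. In $\mathbb R^n$, take *inner* categories $N(\pm\alpha e_i,I)$ and *outer* categories $N(\pm\alpha'e_i,\rho^2I)$. Two categories on the same half-axis are called twins.

Give the inner categories the scores $\pm x_i$ and the outer ones the scores $\pm2x_i-(\alpha+\alpha')/2$. This classifier finds the largest signed coordinate and compares it with $(\alpha+\alpha')/2$. For any fixed $0<\delta<\min\{(p'-p)/2,\,p-\rho\}$, its risk is at most
$$2\bar\Phi(\delta\ell/\rho)+2n\,\bar\Phi\bigl((p-\delta)\ell/\rho\bigr)\le Q^{-c}.$$

By uniqueness and invariance under signed permutations, $h^\lambda$ has inner scores $\pm ax_i$ and outer scores $\pm a'x_i+b$, up to a common constant. If its risk is below $1/4$, each category strictly beats its twin at its own mean. This implies $a'>a$ and $b<-(a'-a)\alpha$.

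Let $\nu=\sqrt{a^2+a'^2}$. For an inner and an outer category on different axes, the two values of $t_{kl}$ are
$$t=\frac{a\alpha-b-1}{\nu},\qquad t'=\frac{a'\alpha'+b-1}{\rho\nu}.$$
They satisfy
$$\rho t'-t<\alpha'-\alpha,\qquad t+\rho t'\le\sqrt2\,\alpha'.\tag{14}$$

The scores with $a=a'=1$ and $b=0$ lose $1$ on each ordered pair of twins and $O(n^{-1/2})$ on every other pair. Hence $J_\lambda(h^\lambda)=O(n^{3/2})$. The right derivative of $s\mapsto J_\lambda(sh^\lambda)$ at $s=1$ is nonnegative, which gives $\sum_{k\ne l}P_{kl}\le2J_\lambda(h^\lambda)$. Thus $\bar\Phi(t)$ and $\bar\Phi(t')$ are $O(n^{-1/2})$. With (14), we get, for some constant $c'>0$,
$$\ell/2\le\min(t,t')\le(1-c')\ell .$$

Each inner category shares its axis with only two of the $2n$ outer ones. Optimality of $b$ therefore gives $(2n-2)\,|\bar\Phi(t)-\bar\Phi(t')|\le2$. Since $\bar\Phi(y)-\bar\Phi(y+1)\gg1/n$ for $0\le y\le(1-c')\ell$, it follows that $|t-t'|\le1$. Then $\rho t'-t\ge(\rho-1)\ell/2-1>\alpha'-\alpha$, which contradicts (14). ∎

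## 6 Conclusions and future work

On isotropic Gaussian categories, the gap between a linear M-SVM and the optimal linear classifier need not be an estimation error, and tuning $C$ cannot always close it. The two risks are within a constant factor when $Q$ and $\rho$ are bounded, as in the experiment of [Guermeur *et al.*, 2005]. For every $Q\ge3$, the tuned machine can collapse once $\rho R_{\rm lin}$ reaches one, up to logarithmic factors, and not before. The margins $(\sigma_k+\sigma_l)^2$ remove this dependence while keeping training a quadratic program.

Unlike Theorem 3, Theorems 4 and 5 do not cover the whole regularization path. How much perfect tuning can gain in those two regimes remains open.

## References

[Aurenhammer, 1987] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16(1):78–96, 1987.

[Ben-David *et al.*, 2012] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

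[Borgwardt, 2015] S. Borgwardt. On soft power diagrams. *Journal of Mathematical Modelling and Algorithms in Operations Research*, 14:173–196, 2015.

[Crammer and Singer, 2001] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292, 2001.

[Guermeur *et al.*, 2005] Y. Guermeur, M. Maumy, and F. Sur. Model selection for multi-class SVMs. In *ASMDA*, 2005.

[Hastie *et al.*, 2009] T. Hastie, R. Tibshirani, and J. Friedman. *The Elements of Statistical Learning*. Springer, second edition, 2009.

[Koo *et al.*, 2008] J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9:1343–1368, 2008.

[Lei *et al.*, 2019] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5):2995–3021, 2019.

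[Liu, 2007] Y. Liu. Fisher consistency of multicategory support vector machines. In *AISTATS*, 2007.

[Long and Servedio, 2010] P.M. Long and R.A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[Loureiro *et al.*, 2021] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová. Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions. In *NeurIPS*, 2021.

[Tewari and Bartlett, 2007] A. Tewari and P.L. Bartlett. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8:1007–1025, 2007.

[Tsochantaridis *et al.*, 2005] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6:1453–1484, 2005.

[Weston and Watkins, 1998] J. Weston and C. Watkins. Multi-class support vector machines. Technical Report CSD-TR-98-04, Royal Holloway, University of London, 1998.

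[Zhu *et al.*, 2026] B. Zhu, K. Zhao, J. Cui, Q. Sun, Y. Zhou, X. Yang, and H. Zhang. Reducing class-wise performance disparity via margin regularization. arXiv:2602.00205, 2026.
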